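# Pointwise CRPS-Based Sequential Design Is Asymptotically Bayes-Optimal in High-Dimensional Random Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acquisition criteria based on the threshold-weighted Continuous Ranked Probability Score (CRPS) choose each experiment without regard to later ones. We ask how much this loses against the Bayes-optimal design, which plans the whole campaign. We consider a correctly specified Gaussian Process on a library of $N$ i.i.d. candidates. Each candidate can be measured once, with Gaussian noise, and the budget is a fixed fraction of $N$. We assume a concentration condition, which we verify for the Tanimoto kernel on fingerprints with independent bits and a growing expected number of active bits. No relation between $N$ and the dimension is needed. For nondecreasing or symmetric unimodal weights, the loss vanishes as $N\to\infty$: no sequential design improves on the pointwise criterion in expected score averaged over the library. If the posterior variance does not vanish, the optimal risk is given by a one-dimensional obstacle problem, and a nondecreasing weight also maximizes, to leading order, the number of candidates found above any fixed level. For libraries made of finitely many such families, it suffices to add a pilot sample of arbitrarily small relative size, then fix the order in which families are visited and select pointwise within them.

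## 1 Introduction

Gaussian Process (GP) models are widely used to decide which costly experiment to run next. In molecular screening, the candidates form a finite library, and interest centers on the excursion set of molecules whose response exceeds a threshold $t$. A measurement serves two purposes: it informs on the measured molecule, and it improves the model for all others. The Bayes-optimal design balances the two through a dynamic program over posterior distributions. This program is out of computational reach, so myopic criteria are used instead.

Friedli et al. (2025) built such criteria from the threshold-weighted CRPS (Gneiting and Ranjan, 2011), using an indicator weight and a Gaussian weight, and applied them to molecular fingerprints with the Tanimoto kernel. Their pointwise criteria select the molecule with the largest expected score. Their Stepwise Uncertainty Reduction (SUR) criteria minimize the integrated expected score one step ahead. Their theoretical guarantee, following Bect et al. (2019), is consistency of the SUR criteria. It does not say how far any criterion is from optimal, and they leave longer look-ahead for future work.

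Existing results point in both directions. For general priors, a longer horizon can improve active search by an arbitrarily large factor (Garnett et al., 2012). Yet greedy selection performs surprisingly well in large virtual screens (Graff et al., 2021). Guarantees for myopic rules include asymptotic optimality for estimating a parameter of fixed dimension (Kujala, 2016), regret rates for contextual bandits with diverse covariates (Bastani et al., 2021), and an approximation ratio for untargeted linear regression (Mussmann, 2026). These results do not identify the optimal targeted design when the budget leaves substantial uncertainty.

We solve this problem asymptotically for high-dimensional random libraries, with a known prior, one noisy measurement per selected molecule, and a budget proportional to the library size. For an i.i.d. library satisfying the condition of Section 2.3, both pointwise criteria of Friedli et al. are asymptotically Bayes-optimal for the score averaged over the library (Theorem 1). Neither SUR nor look-ahead of any depth improves on them to leading order. We determine the optimal risk when the posterior variance stays positive (Theorem 2). For a library with several families, we show that only the allocation between families needs planning (Theorem 3).

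The proof has three steps. First, all subsets of a given size leave essentially the same posterior variances. Second, under any design, the posterior means of the unmeasured molecules follow a heat equation from which the design removes mass. Third, a comparison principle shows that removing the extreme mass is best.

Several ingredients have precedents. Concentration of quadratic forms is a standard route to limiting spectra (Bai and Zhou, 2008), and the kernel linearization in our example follows El Karoui (2010). The limiting equation is that of independent Brownian particles with removal of the extreme one (Carinci et al., 2016). Describing it by a removal measure with a support condition is an idea of Atar (2020). The obstacle problem also appears in inverse first passage (Chen et al., 2011), and Tang and Tsai (2018) prove optimality of a rank-based rule for controlled Brownian particles. Our contribution is to reduce the optimization over all adaptive GP designs to such a problem and to solve it.

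Section 2 sets out the model and Section 3 states the main results. Section 4 treats the Tanimoto kernel, and Section 5 discusses the scope. All proofs are in the supplementary material that follows.

## 2 Gaussian Process Model and Sequential Design

### 2.1 Model and designs

Let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where $\varphi$ is a measurable map into the unit sphere of a separable Hilbert space. The response is the centered GP $\xi(x)=W(\varphi(x))$, with $W$ an isonormal process. A known constant mean and variance can be absorbed by rescaling.

The library $x_1,\dots,x_N$ is random, independent of $W$, and known to the experimenter. We write $\xi_u=\xi(x_u)$. Measuring molecule $u$ reveals $Z_u=\xi_u+\varepsilon_u$, where the errors are independent $\mathcal N(0,\lambda)$ variables and $\lambda>0$ is fixed.

A *design* selects distinct indices $u_1,u_2,\dots$, with $u_{j+1}$ measurable with respect to $\mathcal F_j$. This $\sigma$-field is generated by the library, the first $j$ measurements and an independent random seed. We put $S_j=\{u_1,\dots,u_j\}$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Given $\mathcal F_j$, the response is Gaussian, with the same kriging formulas as for a fixed set $S_j$ (Bect et al., 2019, Section 2.3). The posterior mean and variance of $\xi_u$ are denoted by $m_j(u)$ and $\sigma_j^2(u)$.

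### 2.2 Threshold-weighted CRPS and pointwise selection

For a weighting measure $\gamma$, the expected threshold-weighted CRPS of the forecast $\mathcal N(m,v)$ is (Friedli et al., 2025, Theorem 2)
$$
h_\gamma(m,v)=\int\Phi\Big(\frac{y-m}{\sqrt v}\Big)\Big[1-\Phi\Big(\frac{y-m}{\sqrt v}\Big)\Big]\,d\gamma(y),
$$
where $\Phi$ is the standard Gaussian CDF. We evaluate a design with budget $n$ by
$$
H_n=\frac1N\sum_{u=1}^N h_\gamma\big(m_n(u),\sigma_n^2(u)\big).
$$
This is their SUR functional for the uniform measure on the library, and $\mathbb EH_n$ is the Bayes risk. The *pointwise design* selects an unmeasured molecule maximizing $h_\gamma(m_j(u),\sigma_j^2(u))$.

We consider two classes of fixed weights, each with a ranking function $\ell$.

- **One-sided weights**, with $\ell(m)=-m$. Here $\gamma$ has a bounded, nondecreasing, nonconstant density. An example is the indicator weight $\gamma_1$ on $[t,\infty)$.
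- **Two-sided weights**, with $\ell(m)=|m-t|$. Here $\gamma$ is finite and nonzero. Apart from a possible atom at $t$, it has a density that is nonincreasing in $|y-t|$. Examples are the Gaussian weight $\gamma_2$ and the Dirac mass $\delta_t$, for which $H_n$ is the integrated Bernoulli variance.

In both cases $h_\gamma$ is bounded and continuous on $\mathbb R\times(0,1]$. For each $v$, it is a strictly decreasing function of $\ell(m)$ (Part D).

### 2.3 Diffuse libraries

We call a distribution $P$ of molecules *$\eta$-diffuse* if, for $X\sim P$,
$$
\operatorname{Var}f(\varphi(X))\le\eta\quad\text{for every convex 1-Lipschitz function }f.
$$
A small $\eta$ means that the variation between molecules is spread over many feature directions.

**Assumption (D).** The indices are partitioned deterministically into a fixed number $R$ of families $I_1,\dots,I_R$, with $|I_r|/N\to\omega_r>0$. The molecules are independent, with law $P_r$ in family $r$. Each $P_r$ is $\eta_N$-diffuse, and $\eta_N\to0$. The budget satisfies $n/N\to\beta\in(0,1)$.

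All limits are taken as $N\to\infty$. The input space, the kernel and the laws $P_r$ may depend on $N$ in any way.

For $R=1$, let $K_j$ be the kernel matrix of $j$ independent molecules. We define the mean similarity $c_N=\mathbb Ek(x_1,x_2)$ and the typical leave-one-out variance $v_j$ by
$$
\frac1{\lambda+v_j}=\frac1j\,\mathbb E\operatorname{tr}(K_j+\lambda)^{-1}.\tag{1}
$$

## 3 Optimality of Pointwise Selection

### 3.1 Comparison with all sequential designs

Let $T_n(y)=\#\{u\in S_n:\xi_u\ge y\}$ count the molecules found above level $y$.

**Theorem 1.** *Assume (D) with $R=1$, and let $\gamma$ be one-sided or two-sided. Let a star refer to the pointwise design, started after an arbitrary initial design of size $o(N)$. Let a prime refer to any sequence of designs run on the same library and response.*

*(a) We have $\mathbb E(H_n^*-H_n')_+\to0$. In particular,*
$$
\mathbb EH_n^*-\inf_{\text{all designs}}\mathbb EH_n\longrightarrow0 .
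$$

*(b) If $\gamma$ is one-sided and $\liminf v_n>0$, then for every $y\in\mathbb R$,*
$$
\mathbb E\big(T_n'(y)-T_n^*(y)\big)_+=o(N).
$$

*Both statements remain true if the starred design maximizes any other fixed criterion that is continuous on $\mathbb R\times(0,1]$ and, for each variance, is a strictly decreasing function of $\ell(m)$.*

*Proof.* Given in Part D. ∎

The competitor may be tailored to the budget and to the weight used for evaluation. The pointwise design needs only the ranking function. Thus the $\gamma_1$ criterion is optimal for all one-sided scores at once. The $\gamma_2$ criterion, with any fixed bandwidth, is optimal for all two-sided scores centered at $t$. The last sentence of the theorem also covers ranking by posterior mean and ranking by the entropy of the excursion indicator.

### 3.2 The optimal risk

Suppose that $c_N\to c$ and $v_{\lfloor sN\rfloor}\to v(s)$ for $s\in(0,\beta]$. This always holds along a subsequence, and $v$ is then continuous, nonincreasing and at most $1-c$ (Parts A and B).

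Fix $b\in\mathbb R$, which represents the population mean of the response. A *flow* is a measurable family of probability measures $(\kappa_s)_{0<s\le\beta}$, with $\iint|m|\,\kappa_s(dm)\,ds<\infty$, such that
$$
\nu_s=\mathcal N\big(b,1-c-v(s)\big)-\int_0^s\kappa_{s'}*\mathcal N\big(0,v(s')-v(s)\big)\,ds'\tag{2}
$$
is a nonnegative measure for every $s$. At step $sN$, the measure $\kappa_s$ describes the posterior means being selected, and $\nu_s$ describes those left unmeasured. Put $U_s(y)=\nu_s(\ell<y)$. The flow is *pointwise* if, for almost every $s$ and every $y$,
$$
U_s(y)>0\quad\Longrightarrow\quad\kappa_s(\ell\ge y)=0.\tag{3}
$$

**Theorem 2.** *Assume (D) with $R=1$, the two limits above, and $v(\beta)>0$. Let $\gamma$ be one-sided or two-sided. For $\mathcal N(0,c)$-almost every $b$ there is a pointwise flow, and all pointwise flows share the same function $U$. Write $\nu^b$ for the measures (2) of one of them. With $v=v(\beta)$, $w=\lambda v/(\lambda+v)$, $G\sim\mathcal N(0,1)$ and $b\sim\mathcal N(0,c)$,*
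$$
\inf_{\text{all designs}}\mathbb EH_n\longrightarrow\mathbb E\,h_\gamma\big(\sqrt{1-w}\,G,w\big)+\mathbb E\int g\,d\nu^b_\beta ,
$$
*where*
$$
g(m)=\int\!\!\int_0^{v/(\lambda+v)}\exp\Big(-\frac{(m-y)^2}{(1+\rho)v}\Big)\frac{d\rho\;d\gamma(y)}{2\pi\sqrt{1-\rho^2}}.\tag{4}
$$

*Proof.* Given in Part D. ∎

The function $g$ is the cost of leaving a molecule unmeasured. It depends on $m$ only through $\ell(m)$, so $U$ determines the risk. Equations (2) and (3) are an integral form of the parabolic obstacle problem
$$
\min\Big\{U,\ \partial_sU-\tfrac12|v'(s)|\,\partial_y^2U+1\Big\}=0 .
$$
It is posed on $\mathbb R$ for one-sided weights, and on $(0,\infty)$ with zero boundary value for two-sided weights. The kernel enters only through $c$ and the curve $v$.

### 3.3 Libraries with several families

Molecules built on different scaffolds can differ in predictability, and measuring one family can inform on another. Assumption (D) allows arbitrary correlations between families.

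For $\delta>0$, let $\mathcal D_\delta$ be the class of designs with the following three stages.

1. Measure a pilot of $\lceil\delta N\rceil$ molecules with prespecified indices, keeping the family counts proportional to the family sizes up to rounding.
2. Fix the family of every later measurement, using only the library, the pilot data and the seed.
3. At each later step, maximize the pointwise criterion within the prescribed family.

**Theorem 3.** *Assume (D) with any $R$, and let $\gamma$ be one-sided or two-sided. For every $\delta\in(0,1-\beta)$,*
$$
\inf_{\mathcal D_\delta}\mathbb EH_{n+\lceil\delta N\rceil}\le\inf_{\text{all designs}}\mathbb EH_n+o(1).
$$

*Proof.* Given in Part D. ∎

## 4 Application to the Tanimoto Kernel

We identify a fingerprint with its set of active bits in $\{1,\dots,d\}$. The Tanimoto kernel is $k(x,x')=|x\cap x'|/|x\cup x'|$, with $k(\emptyset,\emptyset)=1$.

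**Proposition 1.** *If the bits are independent with arbitrary probabilities $p_1,\dots,p_d$, and $M=\sum_ip_i>0$, then their law is $(8/M)$-diffuse for the Tanimoto kernel.*

*Proof.* Given in Part E. ∎

Diffuseness therefore only requires $M\to\infty$. The fingerprints may be sparse, and a scaffold can be encoded by bits with $p_i=1$.

Other kernels are covered as well. The Gaussian kernel with length scale $L$ has a $(1/L)$-Lipschitz feature map. By the Gaussian Poincaré inequality, $\mathcal N(0,\Sigma)$ is then $(\|\Sigma\|_{\rm op}/L^2)$-diffuse.

**Proposition 2.** *For the Tanimoto kernel, let the bits be i.i.d. with fixed probability $p\in(0,1)$. Suppose that $N=o(d^2)$ and $N/d\to\alpha\in[0,\infty]$. Put*
$$
c=\frac p{2-p},\qquad c_1=\frac{2(1-p)}{(2-p)^2},\qquad c_2=\frac{2(1-p)^2}{(2-p)^2}.
$$
*Then $c_N\to c$ and $v_{\lfloor sN\rfloor}\to v(s)$ for $s\in(0,1)$. If $\alpha=\infty$, then $v\equiv c_2$. Otherwise $v(s)$ is the unique solution in $[c_2,c_1+c_2]$ of*
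$$
(v-c_2)\Big(1+\frac{\alpha s\,c_1}{\lambda+v}\Big)=c_1 .
$$

*Proof.* Given in Part E. ∎

For $d\ll N\ll d^2$, the curve $v$ is constant and the pointwise flow is explicit. It removes from $\mathcal N(b,c_1)$ the set $A_b$ of mass $\beta$ on which $\ell$ is smallest. Random selection instead leaves $(1-\beta)\mathcal N(b,c_1)$ (Part B). Its excess risk therefore converges to
$$
\mathbb E\Big[\int_{A_b}g\,d\mathcal N(b,c_1)-\beta\int g\,d\mathcal N(b,c_1)\Big]>0 .
$$
So designs do differ on the scale at which Theorem 1 establishes optimality.

## 5 Discussion and Conclusions

In a diffuse i.i.d. library, every selection of a fixed fraction of the molecules improves the model equally. A molecule can then be chosen for its own sake, and the pointwise CRPS criteria do this in an optimal order. This offers one explanation for the success of greedy screening.

The score $H_n$ concerns the library itself, including the measured molecules. On fresh molecules from the same single family, all designs are asymptotically equivalent (Part A). Theorem 1 therefore does not explain the gains that Friedli et al. (2025) report on held-out photoswitches. Those gains must come from features outside its assumptions, such as the small sample size or heterogeneity between molecules.

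Our results give no rate of convergence. They do not cover replicated or noise-free measurements, estimated hyperparameters, or budgets $n=o(N)$. In the one-family model we show that the SUR criteria cannot beat the pointwise ones, but we do not show that they match them. Finally, Theorem 3 reduces the problem to a schedule of families without computing the best schedule.

## Supplementary Material

In Parts A to C we fix one family $I$, with law $P$ and proportion $\omega$, and omit its index. We write $\mathbf n(S)=(|S\cap I_r|)_{r\le R}$ and $\eta=\eta_N$, which we may take to be positive. Applying diffuseness to linear functions and to $\|A^{1/2}\cdot\|$ gives
$$
\operatorname{Var}\langle e,\varphi(X)\rangle\le\eta\|e\|^2,\qquad\operatorname{Var}\langle\varphi(X),A\varphi(X)\rangle\le4\eta\quad(0\preceq A\preceq\mathrm{Id}).\tag{5}
$$

### A Posterior variances for all subsets

Let $q_S(u)$ be the posterior variance of $\xi_u$ given the measurements in $S\setminus\{u\}$, and put $\psi_S(u)=\lambda/(\lambda+q_S(u))$. Then $\psi_S(u)$ is nondecreasing in $S$. For $u\in S$, it is the $u$th diagonal entry of $\lambda(K_S+\lambda)^{-1}$, where $K_S$ is the kernel matrix of $S$.

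For deterministic $S$ and $u\in S\cap I$, the mean of $\psi_S(u)$ depends only on $\mathbf n=\mathbf n(S)$. We write it as
$$
a_N(\mathbf n)=\frac{\lambda}{\lambda+V_N(\mathbf n)}.
$$
For $R=1$ we have $V_N(j)=v_j$.

**Lemma 1.** *For every $\delta>0$, in probability,*
$$
\max_{S:\ \min_r|S\cap I_r|\ge\delta N}\ \frac1N\sum_{u\in I}\big|q_S(u)-V_N(\mathbf n(S))\big|\longrightarrow0 .
$$
*Along a subsequence, there is a continuous, coordinatewise nonincreasing function $V$ on $\prod_r(0,\omega_r]$ such that $V_N(\mathbf n)\to V(z)$ whenever $\mathbf n/N\to z$ in this set.*

*Proof.* **a) The influence of one molecule.** Let $T\subset S$ and $i\in S$. Define $\Psi e=(\langle\varphi(x_u),e\rangle)_{u\in S\setminus i}$ and $y=(\Psi\Psi^*+\lambda)^{-1}\Psi\varphi(x_i)$. Block inversion gives
$$
\sum_{u\in T}\psi_S(u)-\sum_{u\in T\setminus i}\psi_{S\setminus i}(u)=\frac{\lambda\mathbf 1\{i\in T\}+\lambda\sum_{u\in T\setminus i}y_u^2}{\lambda+q_S(i)}.\tag{6}
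$$
The right side is a sum of diagonal entries of a positive rank-one matrix dominated by $\lambda(K_S+\lambda)^{-1}\preceq\mathrm{Id}$. It therefore lies in $[0,1]$.

Both $q_S(i)$ and $\lambda\sum_{u\in T\setminus i}y_u^2$ are quadratic forms in $\varphi(x_i)$, with operators between $0$ and $\mathrm{Id}$ that do not depend on $x_i$. For the second form, this follows from $\lambda z/(z+\lambda)^2\le1/4$ for $z\ge0$. By (5), the variance of (6) over $x_i$ is at most $C\eta$, whatever the other molecules are. The constant $C$ depends only on $\lambda$.

Now take $T=S\cap I$ and take expectations in (6). Together with monotonicity, this shows that raising one coordinate of $\mathbf n$ by one raises $a_N(\mathbf n)$ by an amount in $[0,1/n_I]$, where $n_I$ is the count in $I$. The Arzelà–Ascoli theorem gives the second assertion.

**b) A union bound.** Let $Y$ be a function of at most $N$ independent variables. Suppose that in each variable, with the others fixed, it has oscillation at most $1$ and variance at most $C\eta$. Its Doob martingale increments are then bounded by $1$ and have conditional variance at most $C\eta$. Since $e^{\theta x}\le1+\theta x+x^2e^\theta$ for $|x|\le1$ and $\theta>0$,
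$$
\mathbb P(|Y-\mathbb EY|>\epsilon N)\le2\exp(-\theta\epsilon N+C\eta Ne^\theta).
$$
With $\theta=\frac12\log(1/\eta)$ and $\epsilon=\epsilon_N=\theta^{-1/2}\to0$, this bound is $o(4^{-N})$.

Apply it to $Y=\sum_{u\in T}\psi_S(u)$ for all pairs $(S,T)$ with $T\subset S\cap I$. Apply it also for all pairs with $T\subset I\setminus S$, conditionally on the molecules in $S$. In the second case the terms are i.i.d. with variance at most $C\eta$, by (5). Their conditional mean is $\bar\psi(S)$, the mean of $\psi_S$ at a fresh molecule from $P$.

Choosing $T$ according to signs shows that, with probability tending to one, every $S$ meeting $I$ satisfies
$$
\sum_{u\in S\cap I}|\psi_S(u)-a_N(\mathbf n(S))|\le2\epsilon_NN,\qquad\sum_{u\in I\setminus S}|\psi_S(u)-\bar\psi(S)|\le2\epsilon_NN.\tag{7}
$$

**c) The two centerings agree.** Work on the event (7), and put $L=\lceil N\sqrt{\epsilon_N}\rceil=o(N)$. Let $S^-\subset S^+$ differ by $2L$ members of $I$. Add $L$ of these members to $S^-$, uniformly at random, to obtain $S'$. Then choose $u$ uniformly among the other $L$.

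Given $S'$, the index $u$ is uniform on $L$ points outside $S'$. Given $S'\cup u$, it is uniform on $L+1$ points inside $S'\cup u$. Also $\psi_{S'}(u)=\psi_{S'\cup u}(u)$. Averaging the two bounds in (7) shows that, for some choice of $S'$ and $u$,
$$
|\bar\psi(S')-a_N(\mathbf n(S'\cup u))|\le4\sqrt{\epsilon_N}.
$$

Now let $S$ be as in the lemma. Take $S^+=S$. Monotonicity of $\bar\psi$ and the increment bound in a) give $\bar\psi(S)\ge a_N(\mathbf n(S))-o(1)$. If $|I\setminus S|\ge2L$, taking $S^-=S$ gives the reverse inequality. If $|I\setminus S|<2L$, the molecules outside $S$ contribute $o(N)$ in any case.

All errors are uniform in $S$. Since $q_S(u)$ is a Lipschitz function of $\psi_S(u)\ge\lambda/(1+\lambda)$, the lemma follows from (7). ∎

*Remark.* Let $R=1$ and let $X$ be a fresh molecule. Step c) and (5) give $\sigma_n^2(X)-v_n\to0$ in probability under any design. Moreover, $\mathbb E\exp(\mathrm i\theta m_n(X)-\theta^2\sigma_n^2(X)/2)=e^{-\theta^2/2}$. Hence $m_n(X)$ is asymptotically $\mathcal N(0,1-v_n)$ under any design.

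### B The limit of an arbitrary design

Extend each design arbitrarily to $N$ steps. Call a sequence of designs *balanced* if, for each $s>0$, there is $\delta>0$ such that every family has at least $\delta N$ members in $S_{\lfloor sN\rfloor}$ for large $N$. This is automatic for $R=1$, and it holds for designs that start with the pilot of Section 3.3.

Put $\bar\varphi=\mathbb E\varphi(X)$, $c_N=\|\bar\varphi\|^2$ and $b_N=W(\bar\varphi)\sim\mathcal N(0,c_N)$. For $s\in[0,1)$ and $j=\lfloor sN\rfloor$, define
$$
\nu_s^N=\frac1N\sum_{u\in I\setminus S_j}\delta_{m_j(u)},\qquad\mu_s^N=\frac1N\sum_{u\in I\cap S_j}\delta_{m_j(u)},
$$
$$
\kappa^N(ds,dm)=\mathbf 1\{u_{j+1}\in I\}\,\delta_{m_j(u_{j+1})}(dm)\,ds .
$$
Each measure has expected second moment in $m$ at most $1$. For $\kappa^N$, this follows from $\mathbb E\sum_jm_j(u_{j+1})^2\le\mathbb E\sum_u\xi_u^2=N$.

We can therefore pass to a subsequence along which $V_N$ converges as in Lemma 1, $c_N\to c$, and $(b_N,\kappa^N)\to(b,\kappa)$ in law. We do this jointly for all families and for any two designs being compared. By Skorokhod's representation we assume almost sure convergence. The remaining variables are carried along through their conditional laws, so estimates in probability are preserved.

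We can write $\kappa(ds,dm)=\kappa_s(dm)\,ds$ with $\kappa_s(\mathbb R)\le1$, and $\kappa$ has a finite second moment almost surely. The normalized family counts converge uniformly to a continuous nondecreasing path $z(s)$. For balanced designs, put
$$
v(s)=V(z(s)),\qquad w(s)=\frac{\lambda v(s)}{\lambda+v(s)} .
$$
These functions may be random when $R>1$.

**Lemma 2.** *For balanced designs, $v(s)\le1-c$. Whenever $s_N\to s\in(0,1)$, the measures $\nu^N_{s_N}$ and $\mu^N_{s_N}$ converge weakly in probability to*
$$
\nu_s=\omega\,\mathcal N\big(b,1-c-v(s)\big)-\int_0^s\kappa_{s'}*\mathcal N\big(0,v(s')-v(s)\big)\,ds',\tag{8}
$$
$$
\mu_s=\omega\,\mathcal N\big(b,1-c-w(s)\big)-\nu_s*\mathcal N\big(0,v(s)-w(s)\big).\tag{9}
$$
*Suppose in addition that, between steps $s_0N$ and $s_1N$ with $0<s_0<s_1<1$, each selected member of $I$ maximizes a criterion as in Theorem 1 over the unmeasured members of $I$. Then, almost surely, (3) holds for almost every $s\in(s_0,s_1)$ with $v(s)>0$.*

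*Proof.* Let $f(x)=e^{\mathrm i\theta x}$. For a Gaussian vector $(Y_u)$ with covariance $\Sigma$, the Gaussian Poincaré inequality gives
$$
\operatorname{Var}\sum_{u\in A}f(Y_u)\le\theta^2|A|\,\|\Sigma\|_{\rm op}.\tag{10}
$$
We use it to prove three laws of large numbers, each in $L^2$.

**a) The whole family.** Given the library, the vector $(\xi_u-b_N)_{u\in I}$ is centered Gaussian with covariance $C_{uu'}=\langle\varphi(x_u)-\bar\varphi,\varphi(x_{u'})-\bar\varphi\rangle$. By (5), $\mathbb EC_{uu'}^2\le\eta$ for $u\ne u'$, while $C_{uu}$ has mean $1-c_N$ and variance at most $4\eta$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|C\|_{\rm op}^2\le\eta N^2+16N=o(N^2)$. By (10),
$$
\frac1N\sum_{u\in I}f(\xi_u)-\omega\,e^{\mathrm i\theta b_N-\theta^2(1-c)/2}\longrightarrow0.\tag{11}
$$

**b) A set chosen at one time.** Suppose that $|S\cap I|\ge\delta N$. Predict every $\xi_u$, $u\in I$, by the average of the measurements in $S\cap I$. The error covariance of this predictor has norm at most $(1+\delta^{-1/2})^2\|C\|_{\rm op}+\lambda/\delta$, and it dominates the posterior covariance on $I$. This bound holds for all such $S$ at once. Hence, if $j/N$ stays away from zero, every $\mathcal F_j$-measurable set $A\subset I$ satisfies
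$$
\frac1N\sum_{u\in A}\big[f(\xi_u)-\mathbb E_jf(\xi_u)\big]\longrightarrow0.\tag{12}
$$

**c) The successively selected molecules.** Put
$$
D_j=\mathbf 1\{u_{j+1}\in I\}\big[f(\xi_{u_{j+1}})-\mathbb E_jf(\xi_{u_{j+1}})\big].
$$
Then $\mathbb E_jD_j=0$ and $\mathbb E_j|D_j|^2\le1$. The sum $\sum_{i<j}D_i$ differs from $\sum_{u\in S_j\cap I}f(\xi_u)$ by an $\mathcal F_j$-measurable term. The posterior covariance on $S_j$ is at most $\lambda\,\mathrm{Id}$, because $Z_u$ is a predictor of $\xi_u$.

Conditional Cauchy–Schwarz and (10) give $|\mathbb E\,\overline{D_j}\sum_{i<j}D_i|\le|\theta|\sqrt{\lambda N}$. Therefore
$$
\mathbb E\Big|\sum_{i<j}D_i\Big|^2\le N+2|\theta|\sqrt\lambda\,N^{3/2}=o(N^2).\tag{13}
$$

**d) Replacing the variances.** We have $\sigma_j^2(u)=q_{S_j}(u)$ for $u\notin S_j$, and $\sigma_j^2(u)=\lambda q_{S_j}(u)/(\lambda+q_{S_j}(u))$ for $u\in S_j$. By Lemma 1, at step $j=\lfloor s_NN\rfloor$ these can be replaced by $v(s)$ and $w(s)$, with total absolute error $o(N)$ in probability.

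The selected molecules need a separate argument, since a design might always choose an exceptional one. Fix $s_0>0$ and divide the steps after $s_0N$ into blocks of length about $\epsilon N$. If $u=u_{j+1}$ and $j$ lies in the block $[j^-,j^+)$, then
$$
q_{S_{j^+}}(u)\le\sigma_j^2(u)\le q_{S_{j^-}}(u).
$$
Apply Lemma 1 at the $O(1/\epsilon)$ block endpoints. Let $N\to\infty$, and then let $\epsilon\to0$, using the increment bound for $a_N$. Since $s_0$ is arbitrary, we obtain, in probability,
$$
\frac1N\sum_{j\ge1}\mathbf 1\{u_{j+1}\in I\}\,\big|\sigma_j^2(u_{j+1})-v(j/N)\big|\longrightarrow0.\tag{14}
$$

**e) The limiting equations.** Recall that $\mathbb E_jf(\xi_u)=\exp(\mathrm i\theta m_j(u)-\theta^2\sigma_j^2(u)/2)$. Split the sum in (11) into unmeasured and measured molecules. Apply (12) to the first part and (13) to the second, and then use d). With hats denoting Fourier transforms, we obtain in probability
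$$
\hat\nu^N_{s_N}(\theta)\,e^{-\theta^2v(s)/2}\longrightarrow\omega\,e^{\mathrm i\theta b-\theta^2(1-c)/2}-\int_0^s\hat\kappa_{s'}(\theta)\,e^{-\theta^2v(s')/2}\,ds'.
$$
Multiply by $e^{\theta^2v(s)/2}$. The left side and the integral are then bounded in $\theta$, which forces $v(s)\le1-c$. Tightness now gives (8).

By Lévy's continuity theorem, almost surely (8) is a nonnegative measure for all $s$ and is weakly continuous in $s$. Applying (12) with $A=I$ gives (9) in the same way.

**f) The selection rule.** Let $f_1,f_2:\mathbb R\to[0,1]$ be continuous and compactly supported, with $\max_{\operatorname{supp}f_1}\ell<\min_{\operatorname{supp}f_2}\ell$. Fix $\underline v>0$. By compactness, there is $\epsilon>0$ with the following property. If two variances lie within $\epsilon$ of the same $v\in[\underline v,1]$, the criterion strictly prefers a mean in $\operatorname{supp}f_1$ to a mean in $\operatorname{supp}f_2$.

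Consider a step with $v(s)>\underline v$ at which a member of $I$ with mean in $\operatorname{supp}f_2$ is selected. Either its variance is $\epsilon$-far from $v(s)$, or this is true of every unmeasured member of $I$ with mean in $\operatorname{supp}f_1$. By (14) and Lemma 1, in probability,
$$
\int\mathbf 1\{s_0<s<s_1,\ v(s)>\underline v\}\;\nu_s^N(f_1)\,f_2(m)\,\kappa^N(ds,dm)\longrightarrow0 .
$$
The time marginal of $\kappa^N$ is dominated by Lebesgue measure. So e) and bounded convergence allow us to replace $\nu_s^N$ by $\nu_s$. The indicator is that of an interval, so we may then replace $\kappa^N$ by $\kappa$.

Thus $\nu_s(f_1)\kappa_s(f_2)=0$ for almost every $s$ in that interval. Countably many choices of $f_1$, $f_2$ and $\underline v$ show that $\kappa_s$ is carried by $\{\ell\le\operatorname{ess\,inf}_{\nu_s}\ell\}$. This implies (3). ∎

*Remark.* Under uniform random selection with $R=1$, the unmeasured set is independent of the library and of $W$, so step a) applies to it directly. With (12), this gives $\nu_s=(1-s)\mathcal N(b,1-c-v(s))$.

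### C A comparison principle

**Lemma 3.** *Let $(\nu,\kappa)$ and $(\nu',\kappa')$ be nonnegative solutions of (8) on $(0,\beta]$, with the same $b,c,\omega$ and the same continuous nonincreasing $v$. Suppose that $\kappa$ and $\kappa'$ have finite first moments and that $\kappa_s(\mathbb R)=\kappa'_s(\mathbb R)\le1$ for almost every $s$. Suppose also that, for almost every $s$, either $\kappa_s=\kappa_s'$ or $(\nu,\kappa)$ satisfies (3). Then*
$$
\nu_s(\ell<y)\le\nu'_s(\ell<y)\qquad\text{for all }s\in(0,\beta]\text{ and all }y.
$$

*Proof.* For $\ell(m)=-m$, let $(Q_a)_{a\ge0}$ be the Brownian semigroup on $J=\mathbb R$. For $\ell(m)=|m-t|$, let it be the Brownian semigroup on $J=(0,\infty)$, killed at $0$. In both cases, every finite measure $\nu$ satisfies
$$
(\nu*\mathcal N(0,a))(\ell<\cdot)=Q_a[\nu(\ell<\cdot)].
$$
It suffices to check this for $\nu=\delta_m$. With $x=\ell(m)$, both sides at $y$ equal $\Phi(\frac{y-x}{\sqrt a})$ in the first case, and $\Phi(\frac{y-x}{\sqrt a})-\Phi(\frac{-y-x}{\sqrt a})$ in the second. On $L^2(J)$, the operators $Q_a$ are positivity-preserving self-adjoint contractions, strongly continuous in $a$.

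Put $Y_s=(\nu_s-\nu'_s)(\ell<\cdot)$ and $F_s=(\kappa_s-\kappa'_s)(\ell<\cdot)$. Equality of the masses gives $|F_s|\le1$ and $\|F_s\|_1\le\int|\ell|\,d(\kappa_s+\kappa'_s)$. Hence $\int_0^\beta\|F_s\|_2\,ds<\infty$. By (8),
$$
Y_s=-\int_0^sQ_{v(s')-v(s)}F_{s'}\,ds'.
$$
So $Y$ is continuous in $L^2(J)$, and $Y_s\to0$ as $s\to0$.

If $Y_s(y)>0$, then $\nu_s(\ell<y)>0$. Under (3), all the mass of $\kappa_s$ then lies in $\{\ell<y\}$, so $F_s(y)\ge0$. Under the other alternative, $F_s=0$. Consequently,
$$
\langle(Y_s)_+,F_s\rangle\ge0\quad\text{for almost every }s.\tag{15}
$$

For $0<s_1<s_2\le\beta$, we have
$$
Q_{v(s_1)-v(s_2)}Y_{s_1}=Y_{s_2}+\int_{s_1}^{s_2}Q_{v(s)-v(s_2)}F_s\,ds .
$$
The functional $\mathcal E(f)=\|f_+\|_2^2$ is convex with gradient $2f_+$, and $\mathcal E(Q_af)\le\mathcal E(f)$. These facts, followed by (15), give
$$
\begin{aligned}
\mathcal E(Y_{s_2})-\mathcal E(Y_{s_1})&\le-2\int_{s_1}^{s_2}\big\langle Q_{v(s)-v(s_2)}(Y_{s_2})_+,F_s\big\rangle\,ds\\
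&\le2\int_{s_1}^{s_2}\big\|Q_{v(s)-v(s_2)}(Y_{s_2})_+-(Y_s)_+\big\|_2\,\|F_s\|_2\,ds .
\end{aligned}
$$
On any interval $[s_0,\beta]$ with $s_0>0$, the first norm in the last integral tends to zero uniformly as $s_2-s_1\to0$. Indeed, $v$ and $Y_+$ are uniformly continuous there, and strong continuity of $Q$ is uniform on compact subsets of $L^2(J)$.

Summing over finer and finer partitions shows that $\mathcal E(Y_s)$ is nonincreasing. It tends to zero as $s\to0$, so it vanishes. Thus $Y_s\le0$ almost everywhere, and everywhere by left continuity in $y$. ∎

### D Proofs of Theorems 1–3

**Monotonicity.** Let $f$ be positive, continuous, integrable and strictly decreasing in $|x|$. Then $f*\gamma$ is a strictly decreasing function of $\ell$. For a one-sided weight, this follows by writing its density as a constant plus a mixture of indicators of right half-lines. A two-sided weight is a mixture of $\delta_t$ and Lebesgue measures on intervals $[t-a,t+a]$. For such an interval, the derivative of the convolution at $m>t$ is $f(m-t+a)-f(m-t-a)<0$.

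This argument applies to $h_\gamma(\cdot,v)$ and to $g$ in (4). It also applies to $g$ with $v$ replaced by any positive variance.

**The limiting loss.** Consider a balanced design whose budget fraction tends to $s\in(0,1)$, and write $v=v(s)$ and $w=w(s)$. On the event $v>0$, Lemmas 1 and 2 show that the contribution of $I$ to $H$ converges in probability to $\int h_\gamma(\cdot,v)\,d\nu_s+\int h_\gamma(\cdot,w)\,d\mu_s$. By (9), this equals
$$
\omega\int h_\gamma(\cdot,w)\,d\mathcal N(b,1-c-w)+\int g\,d\nu_s,\tag{16}
$$
where $g(m)=h_\gamma(m,v)-\mathbb Eh_\gamma(m+\sqrt{v-w}\,G,w)$.

To identify this function with (4), fix a level $y$ and put $a=(m-y)/\sqrt v$. The integrand of $g$ with respect to $\gamma$ is
$$
\operatorname{Var}\Phi\Big(\frac{m+\sqrt{v-w}\,G-y}{\sqrt w}\Big)=\Phi_2(a,a;1-w/v)-\Phi_2(a,a;0),
$$
where $\Phi_2(\cdot,\cdot;\rho)$ is the standard bivariate Gaussian CDF with correlation $\rho$. We have $1-w/v=v/(\lambda+v)$, and $\partial_\rho\Phi_2$ equals the bivariate density (Plackett, 1954). This gives (4).

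On the event $v=0$, the contribution tends to zero. Indeed, $h_\gamma$ is bounded, and $h_\gamma(m,\sigma^2)\to0$ as $\sigma\to0$, locally uniformly in $m\ne t$. The means have limiting measure $\omega\mathcal N(b,1-c)$. This measure almost surely has no atom at $t$, because $b\sim\mathcal N(0,c)$.

Finally, suppose that two limits satisfy the assumptions of Lemma 3. Then $\nu_s$ and $\nu'_s$ have equal mass, so
$$
\int f\,d\nu_s\le\int f\,d\nu'_s\quad\text{for every bounded nonincreasing function }f\text{ of }\ell.\tag{17}
$$

*Proof of Theorem 1.* It suffices to show that every subsequence has a further subsequence along which the claims hold. Take the joint limit of the two designs as in Part B. They share $b$, and they share $v$ because $z(s)=s$.

If $v(\beta)=0$, both losses tend to zero. Otherwise $v>0$ on $(0,\beta]$, and the starred limit satisfies (3) by Lemma 2. The first term of (16) is the same for both designs. By (17), the second term is no larger for the starred design. Since the losses are bounded, $\mathbb E(H_n^*-H'_n)_+\to0$. Choosing a competitor whose risk is within $1/N$ of the infimum completes (a).

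For (b), equation (12) shows that the empirical measure of the unmeasured responses converges to $\nu_\beta*\mathcal N(0,v(\beta))$, which has no atoms. The fraction of molecules that lie above $y$ and remain unmeasured therefore converges to
$$
\int\Phi\Big(\frac{m-y}{\sqrt{v(\beta)}}\Big)\,\nu_\beta(dm).
$$
By (17), this is no larger for the starred design. The total number of molecules above $y$ is common to both designs, so (b) follows. ∎

*Proof of Theorem 2.* By Lemma 2, any subsequential limit of the pointwise design is a pointwise flow, with $b\sim\mathcal N(0,c)$. This proves existence for almost every $b$. Applying Lemma 3 in both directions proves uniqueness of $U$.

Every subsequential limit of $\mathbb EH_n^*$ is therefore the expectation of (16) with $\omega=1$ and $\nu_s=\nu_\beta^b$. Averaging $\mathcal N(b,1-c-w)$ over $b$ gives $\mathcal N(0,1-w)$. Theorem 1(a) identifies the result with the limit of the optimal risk. ∎

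*Proof of Theorem 3.* Put $n'=n+\lceil\delta N\rceil$. Take a design with budget $n$ whose risk is within $1/N$ of the infimum, and enlarge it as follows. First measure the pilot. Then execute the given design, reusing the stored value whenever it requests a pilot molecule. Finally, add arbitrary measurements until there are $n'$.

The enlarged design has all the information of the given one. By concavity of $p\mapsto p(1-p)$ and Jensen's inequality, its risk is no larger.

We now construct a design in $\mathcal D_\delta$. After the pilot, draw a fictitious copy of all responses, measurements and family means $b_N$ from their conditional law given the library and the pilot data. Run the enlarged design on this copy, and record the families it visits. Follow that sequence of families in the real experiment, selecting pointwise within each.

The fictitious run has the same law as a real run of the enlarged design. Take a joint limit of the fictitious and real runs, both of which are balanced. Their family counts are identical, so in each family they have the same $v$ and the same masses $\kappa_s(\mathbb R)$. They also have the same $b$, because the common pilot average in that family is within $O(N^{-1/2})$ in $L^2$ of both versions of $b_N$.

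The measures $\kappa_s$ of the two runs agree for $s<\delta$. For $\delta<s<\beta+\delta$, the real run satisfies (3) wherever $v(s)>0$. If $v(\beta+\delta)>0$ in a family, Lemma 3 applies up to time $\beta+\delta$, and (16) and (17) show that the real run has no larger limiting loss there. If $v(\beta+\delta)=0$, both limiting losses vanish. Summing over the families and taking expectations proves the claim. ∎

### E Proofs for the Tanimoto kernel

*Proof of Proposition 1.* Let $f$ be convex and 1-Lipschitz. Let $X^{(i)}$ be $X$ with bit $i$ resampled. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$
\operatorname{Var}f(\varphi(X))\le\mathbb E\sum_i\big(f(\varphi(X))-f(\varphi(X^{(i)}))\big)_+^2 .
$$
Condition on $X=x$, put $j=|x|$, and let $e$ be a subgradient of $f$ at $\varphi(x)$. Then $\|e\|\le1$. Let $\Delta_i$ be $\varphi(x)$ minus the feature vector of $x$ with bit $i$ flipped. By convexity, the conditional expectation of the sum is at most
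$$
\sum_{i\in x}\langle e,\Delta_i\rangle^2+\sum_{i\notin x}p_i\langle e,\Delta_i\rangle^2 .
$$

For distinct $i,i'\in x$, we have $\|\Delta_i\|^2=2/j$ and
$$
\langle\Delta_i,\Delta_{i'}\rangle=1-2\frac{j-1}j+\frac{j-2}j=0 .
$$
The first sum is therefore at most $4/(j+1)$.

For distinct $i,i'\notin x$, we have $\|\Delta_i\|^2=2/(j+1)$ and
$$
\langle\Delta_i,\Delta_{i'}\rangle=1-\frac{2j}{j+1}+\frac j{j+2}=\frac2{(j+1)(j+2)} .
$$
The second sum is at most the norm of the Gram matrix of the vectors $\sqrt{p_i}\,\Delta_i$. This norm is at most $\frac2{j+2}+\frac{2M}{(j+1)(j+2)}$.

Finally, $\mathbb Ez^{|X|}\le e^{-M(1-z)}$ for $z\in[0,1]$. Integrating against $dz$ and $(1-z)\,dz$ gives
$$
\mathbb E\frac1{|X|+1}\le\frac1M,\qquad\mathbb E\frac1{(|X|+1)(|X|+2)}\le\frac1{M^2}.
$$
The variance is thus at most $(4+2+2)/M$. ∎

*Proof of Proposition 2.* For $u\ne u'$, put $A=|x_u\cap x_{u'}|/d$ and $B=(|x_u|+|x_{u'}|)/d$. Then $k(x_u,x_{u'})=A/(B-A)$ unless both fingerprints are empty. Expand this function around $(A,B)=(p^2,2p)$. Its value there is $c$, and its derivative in $A$ is $2/(p(2-p)^2)$.

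Since $k$ is bounded, the remainder is everywhere at most a constant times $(A-p^2)^2+(B-2p)^2$. Its second moment is $O(d^{-2})$. In particular, $c_N\to c$.

Let $y_u$ be the vector of standardized bits of $x_u$. Then
$$
A-p^2=p(1-p)\langle y_u,y_{u'}\rangle/d+p(B-2p).
$$
So, up to the remainder, $k(x_u,x_{u'})$ equals $c_1\langle y_u,y_{u'}\rangle/d+f_u+f_{u'}$, where $f_u$ is $c/2$ plus a constant multiple of $|x_u|/d-p$. On the diagonal, the discrepancy is $1-c-c_1=c_2$, up to an error $O(d^{-1/2})$ in $L^2$.

Let $j=\lfloor sN\rfloor$ and let $Y$ be the matrix with rows $y_1,\dots,y_j$. We have shown that
$$
K_j=c_1YY^\top/d+c_2\,\mathrm{Id}+L+E,
$$
where $L$ has rank at most $2$ and $\mathbb E\|E\|_F^2=O(j^2/d^2+j/d)=o(j)$. By eigenvalue interlacing and the Hoffman–Wielandt inequality, $L$ and $E$ do not affect the limit of (1).

If $\alpha=\infty$, then $YY^\top$ has rank $o(j)$, so $v=c_2$. If $\alpha=0$, then $\mathbb E\|YY^\top/d-\mathrm{Id}\|_F^2=o(j)$, so $v=c_1+c_2$. Otherwise $j/d\to\alpha s\in(0,\infty)$. By the theorem of Marchenko and Pastur (1967), the right side of (1) converges to the positive solution $\zeta$ of
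$$
\frac1\zeta=\lambda+c_2+\frac{c_1}{1+\alpha s\,c_1\zeta}.
$$
Substituting $\zeta=1/(\lambda+v)$ gives the stated equation. Its left side is strictly increasing in $v$, so the solution is unique. ∎
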